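# Temperature-Memory Tradeoffs in Gumbel-Softmax Training of Deep Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with binary stochastic units are often trained by passing the Gumbel-Softmax (GS) gradient estimator to Adam. As the temperature $\tau$ tends to zero, this estimator becomes unbiased, but most of its realizations become exponentially small. An optimizer that normalizes its input might be expected to undo this decay. We determine what it actually does, for any number $L$ of binary layers. Adam follows the true gradient if its memory $1/(1-\beta_2)$ is much longer than $\tau^{-L}$. If the memory is much shorter, it follows the DARN estimator with all weights and loss derivatives on the backward pass replaced by their signs. Gradient clipping and Lion have the same limiting direction, and we compute the asymptotic speed of each method. The trajectory of Adam becomes a random walk on a lattice, which can tend to the worst solution even for a linear loss. Finally, no method can in general find a descent direction from $o(\tau^{-L})$ GS gradients.

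## 1 Introduction

Training a model with binary random variables requires an estimate of the gradient of its expected loss. The Gumbel-Softmax (GS) estimator [9, 14] provides one from a single pass, by replacing each step function with a sigmoid of temperature $\tau$. At a fixed temperature its mean can have the wrong sign [1], and the usual remedy is to lower $\tau$.

Shekhovtsov [16] quantified this remedy. For one unit, the bias is $O(\tau)$ and the variance grows as $1/\tau$. For $L$ layers, he argued that a gradient of noticeable size occurs only with probability $O(\tau^L)$, so that cold training would stall. He also found that a small constant in a quotient turns the cold GS estimator of BayesBiNN into a deterministic straight-through estimator.

The last finding suggests a question that involves no implementation issue. Adam [12] also divides the gradient by a quantity that becomes very small. Lion [4] discards the magnitude altogether, and has been chosen for GS training for this reason [5]. Such methods need not stall. **Which estimator are they effectively using when GS is cold?**

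Earlier cold limits describe the mean and variance of the estimator [16] or its conditional mean [17], and these do not determine the output of a nonlinear optimizer. It is known that rare large gradients can mislead Adam [15], and that a longer memory reduces its error on a fixed problem [7, 18]. Closest in mechanism is the work of Kar [11] on rare tokens, where the bias depends on the ratio between the waiting time for a token and the memory. A cold GS gradient differs from these examples in being spread over an unbounded number of orders of magnitude. One must find which of them the optimizer selects, and what information is left there.

**Contribution.** We find the signed tail asymptotics of GS in a deep network and use them to answer the question for clipping, Lion and Adam. All three follow the same field $S$, defined in (3) below. It is a vote among the paths of the network, in which the magnitude of the derivative along a path plays no role. Table 1 summarizes the results. We also identify the limit of the Adam trajectory at any fixed learning rate. Finally, we prove that the scale $\tau^{-L}$ is a barrier for every optimizer, even in exact arithmetic.

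| Method | Direction | Order of the mean step |
|---|---|---|
| SGD | true gradient | $1$ |
| Adam, $1-\beta_2\ll\tau^L$ | true gradient | $\tau^{L/2}$ |
| Clipped SGD | $S$ | $(\tau\log\frac1\tau)^L$ |
| Adam, fixed $\beta_2$, fixed $\epsilon>0$ | $S$ | $(\tau\log\frac1\tau)^L$ |
| Adam, fixed $\beta_2$, $\epsilon=0$ | $S$ | $\tau^{L/(L+1)}$ |
| Lion | $S$ | $1$ |

**Table 1.** Mean step per unit learning rate as $\tau\to0$, for a parameter below $L$ binary layers.

**Outline.** Section 2 defines the estimators and optimizers, and Section 3 gives the tail asymptotics. We then treat clipping and Lion (Section 4), Adam (Section 5) and arbitrary optimizers (Section 6). The proofs are collected in Appendices A to C.

## 2 Background

Let $\sigma(u)=1/(1+e^{-u})$, and let $[\![\cdot]\!]$ denote an indicator. We consider a network with $L$ layers of conditionally independent binary units,

$$x^0=\theta\in\mathbb R,\qquad p^l=\sigma(W^lx^{l-1}+b^l),\qquad x^l_i\sim\mathrm{Bernoulli}(p^l_i).$$

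The objective is $F(\theta)=\mathbb E f(x^L)$, where $f$ is continuously differentiable on the unit cube. Since $W^1$ is an arbitrary column, $\theta$ can represent any weight or bias of the first layer. The tuple $(W,b,f)$ may be random with finitely many values, drawn afresh at each step. This covers minibatches.

**Estimators.** Using independent standard logistic noises $z^l_i$, GS computes

$$\tilde x^0=\theta,\qquad y^l=W^l\tilde x^{l-1}+b^l-z^l,\qquad \tilde x^l=\sigma(y^l/\tau),$$

and differentiates $f(\tilde x^L)$ in $\theta$. A *path* $\gamma=(\gamma_1,\dots,\gamma_L)$ picks one unit in each layer. Let $w_\gamma$ be the product of the $L$ weights along it. By the chain rule, the estimator is

$$\hat g=\tau^{-L}h,\qquad h=\sum_\gamma w_\gamma\,\partial_{\gamma_L}f(\tilde x^L)\prod_{l=1}^L\sigma'(y^l_{\gamma_l}/\tau).\tag{1}$$

The straight-through variant ST-GS [9] is given by the same formulas with $\tilde x^l=[\![y^l\ge0]\!]$.

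The DARN estimator [8] uses a binary sample. For sigmoid units, it reads

$$\hat g_{\rm darn}=2^{-L}\sum_\gamma J_\gamma D_\gamma,\qquad J_\gamma=w_\gamma\,\partial_{\gamma_L}f(x^L),\qquad D_\gamma=\prod_{l=1}^L|x^l_{\gamma_l}-p^l_{\gamma_l}|.\tag{2}$$

Our results are expressed through the following continuous functions of $\theta$:

$$A_\pm=\mathbb E\sum_\gamma[\![\pm J_\gamma>0]\!]\,D_\gamma,\qquad A=A_++A_-,\qquad S=A_+-A_-.\tag{3}$$

The sign of a product is the product of the signs. Hence $2^{-L}S$ is the mean of DARN when its backward pass uses $\operatorname{sign}W^l$ and $\operatorname{sign}\nabla f$ in place of $W^l$ and $\nabla f$. Backpropagation through the signs of weights has been studied as a deliberate design [13]. Here it will be produced by the optimizer.

We assume throughout that the partial derivatives of $f$ are nonzero at binary points, and that with positive probability some $w_\gamma$ is nonzero. Then $A>0$.

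**Optimizers.** Adam makes the updates

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2,\qquad \theta_t=\theta_{t-1}-\frac{\alpha\,m_t}{\sqrt{v_t}+\epsilon},\tag{4}$$

starting from $m_0=v_0=0$. We omit the initial correction factors, which tend to one.

To define the mean step of an optimizer, freeze $\theta$ and let $\hat g_0,\hat g_1,\dots$ be independent copies of $\hat g$, indexed by their age. Put

$$\Phi_{\rm adam}=\mathbb E\,\frac{(1-\beta_1)\sum_{k\ge0}\beta_1^k\hat g_k}{\big((1-\beta_2)\sum_{k\ge0}\beta_2^k\hat g_k^2\big)^{1/2}+\epsilon}.$$

Up to a sign convention, this is the Adam vector field of Dereich and Jentzen [6], which describes the motion at small learning rates. Similarly, put

$$\Phi_{\rm clip}=\mathbb E\big[\operatorname{sign}(\hat g)\min(|\hat g|,G)\big],\qquad \Phi_{\rm lion}=\mathbb E\operatorname{sign}\Big(\omega\hat g_0+\sum_{k\ge1}\beta^k\hat g_k\Big).$$

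Here $G>0$ is the clipping level, and $\omega>0$ and $\beta\in(0,1)$ encode the two momentum parameters of Lion. The case $\omega=1$ is Signum [3].

The network is fixed in all limits below, and the limits are locally uniform in $\theta$.

## 3 Tails of Gumbel-Softmax and ST Gumbel-Softmax

The term of a path in (1) has size about $\exp(-\sum_l|y^l_{\gamma_l}|/\tau)$. It exceeds $e^{-r}$ when the noisy preactivations on the path lie in an $\ell_1$ ball of radius about $\tau r$. The factor $|J_\gamma|$ changes this radius by only $O(\tau)$. For large $r$, therefore, only the sign of $J_\gamma$ should matter.

**Proposition 1.** *For GS and ST-GS, if $r\to\infty$ and $\tau r\to0$, then*

$$\mathbb P(\pm h>e^{-r})=\big(A_\pm+o(1)\big)\frac{(\tau r)^L}{L!}.$$

*In particular, for every fixed $\delta>0$, as $\tau\to0$,*

$$\mathbb P(\pm\hat g>\delta)=\big(A_\pm+o(1)\big)\lambda_\tau,\qquad \lambda_\tau:=\frac{\big(L\tau\log\frac1\tau\big)^L}{L!}.\tag{5}$$

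The proof is in Appendix A. The rate $\tau^L$ of [16] is the right one for $h$ at a small fixed threshold. For $\hat g$ itself there is an additional factor $\log^L(1/\tau)$.

This factor is important. The mean of $\hat g$ is carried by samples of size $\tau^{-L}$, which have probability of order $\tau^L$. By (5), they form a vanishing fraction of the samples of noticeable size. A method that gives all noticeable samples equal weight thus loses the ones responsible for unbiasedness.

## 4 Clipping and Lion

**Proposition 2.** *For GS and ST-GS, with $G,\omega,\beta$ fixed and $\tau\to0$,*

$$\Phi_{\rm clip}=G\lambda_\tau\big(S+o(1)\big),\qquad \Phi_{\rm lion}\to S/A.$$

The proof is in Appendix A. Wherever $S\ne0$, Lion keeps a nonzero mean speed at every depth, which agrees with the motivation in [5]. Its direction, however, is given by $S$. Moreover, GS and ST-GS have the same limit here, although only GS is asymptotically unbiased for general losses.

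## 5 Adam

We fix $\beta_1\in[0,1)$ and $\bar\beta\in(\beta_1^2,1)$. The parameters $\beta_2\in[\bar\beta,1)$ and $\epsilon\in[0,1]$ may depend on $\tau$.

### 5.1 Long Memory

If the memory contains many samples of size $\tau^{-L}$, the denominator in (4) is nearly constant.

**Proposition 3.** *For GS, if $\tau$ is sufficiently small and $1-\beta_2\le\tau^L$, then $\mathbb E\hat g^2\asymp\tau^{-L}$ and*

$$\Big(\sqrt{\mathbb E\hat g^2}+\epsilon\Big)\,\Phi_{\rm adam}=F'(\theta)+O\Big(\tau+\frac{1-\beta_2}{\tau^L}\Big).\tag{6}$$

The proof is in Appendix B. An error proportional to $1-\beta_2$ is known for fixed strongly convex problems [7], and (6) tracks the corresponding dependence on temperature and depth. The variance of GS enters as a second bias term, which does not involve the learning rate. The bound is smallest at $\tau\asymp(1-\beta_2)^{1/(L+1)}$.

### 5.2 Short Memory

Our main result covers the whole opposite regime. Define

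$$q=\frac{\beta_1}{\sqrt{\beta_2}},\qquad K=\frac{1-\beta_1}{(1-q)\sqrt{1-\beta_2}},\qquad \kappa=\frac12\log\frac1{\beta_2},$$

$$\rho=\Big(\frac{(L+1)!\,\kappa}{A\tau^L}\Big)^{1/(L+1)},\qquad r_\epsilon=\log\frac{\sqrt{1-\beta_2}}{\epsilon\tau^L},\tag{7}$$

with $r_\epsilon=\infty$ if $\epsilon=0$. Let $Z>0$ be a random variable with $\mathbb P(Z>s)=\exp(-s^{L+1})$.

**Proposition 4.** *For GS and ST-GS, if $\tau\to0$ and $(1-\beta_2)/\tau^L\to\infty$, then*

$$\Phi_{\rm adam}=\frac{K\tau^L}{L!}\;\mathbb E\big[\min(\rho Z,r_\epsilon)^L\big]\,\big(S+o(1)\big).\tag{8}$$

*For fixed $\beta_2$ and fixed $\epsilon>0$, this equals $K\lambda_\tau(S+o(1))$. For $\epsilon=0$, it equals*

$$\frac{K}{L!}\,\Gamma\Big(\frac{2L+1}{L+1}\Big)\Big(\frac{(L+1)!\,\kappa\tau}{A}\Big)^{L/(L+1)}\big(S+o(1)\big).\tag{9}$$

The proof is in Appendix B. Together, Propositions 3 and 4 locate the change of direction from $F'$ to $S$ at $1-\beta_2\asymp\tau^L$.

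The exponent in (9) is smaller than one at every depth. For $\epsilon=0$, Adam reacts whenever a gradient exceeds all the discounted earlier ones, however small it is. On the logarithmic scale these events are records in a sequence with a linear trend, a model studied in [2]. They are much more frequent than samples of noticeable size. A positive $\epsilon$ suppresses the smallest records, which changes the speed but leaves the direction $S$ unchanged.

### 5.3 Trajectories at a Fixed Learning Rate

We next consider the algorithm (4) itself, with a moving parameter.

**Proposition 5.** *Fix $\theta_0$, $\alpha>0$, $\epsilon>0$ and $\beta_2$, and run (4) with GS or ST-GS. As $\tau\to0$, the process $(\theta_{\lfloor s/\lambda_\tau\rfloor})_{s\ge0}$ converges in finite-dimensional distributions to the continuous-time Markov chain that starts at $\theta_0$ and jumps*

$$\theta\to\theta-\alpha K\ \text{ at rate }A_+(\theta),\qquad \theta\to\theta+\alpha K\ \text{ at rate }A_-(\theta).$$

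The proof is in Appendix B. For the usual values $\beta_1=0.9$ and $\beta_2=0.999$, a jump has length about $32\alpha$.

**Example 1.** Lowering the temperature can make Adam maximize a linear loss. Take one unit $x^1\sim\mathrm{Bernoulli}(\sigma(\theta))$, followed by three units $x^2_j\sim\mathrm{Bernoulli}(\sigma(x^1))$. Let $f(x)=x_1+x_2-3x_3$. Then

$$F(\theta)=-\tfrac12-\big(\sigma(1)-\tfrac12\big)\sigma(\theta)$$

is strictly decreasing. By symmetry of the three units, $\mathbb E\hat g<0$ for every $\theta$ and $\tau$. The estimator thus has the correct sign on average at all temperatures.

However, two paths are positive and one is negative, so that

$$A_+=2A_-,\qquad A_-=2\sigma'(\theta)\big(\sigma'(0)+\sigma'(1)\big)>0.$$

Each jump of the chain in Proposition 5 goes down with probability $2/3$. For every initial point and learning rate, the chain tends to $-\infty$ almost surely, and its loss tends to $\sup F$. Since $S>0$, the mean steps of clipping and Lion also increase the loss in the cold limit.

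Replacing the third unit by three copies with coefficient $-1$ leaves $F$ unchanged and reverses $S$. The limiting direction therefore depends on how the objective is represented.

## 6 Arbitrary Optimizers

Small gradients do carry information, as the limit for Lion shows. One might hope that a better nonlinear rule recovers the sign of $F'$ from them. A variance bound cannot exclude such a rule, but the following result does.

**Proposition 6.** *Take one unit in each of $L$ layers, with all weights equal to $1$ and all biases equal to $0$. Let $f(x)=(-3)^Bx$, where $B\sim\mathrm{Binomial}(L,\frac12)$ is drawn afresh at each step. The objectives for the losses $f$ and $-f$ are strictly monotone in opposite directions. Nevertheless, for all $\theta$ and $\tau$, the laws of their GS gradients are within total variation distance $(3\tau)^L$.*

*Consequently, suppose that a method chooses its points adaptively and observes only the GS gradients in $\theta$, at prescribed temperatures $\tau_1,\dots,\tau_T$. On one of the two problems, it identifies the descent direction with probability at most $\frac12+\frac12\sum_{t\le T}(3\tau_t)^L$.*

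The proof is in Appendix C. The order in $\tau$ is optimal. Indeed, Appendix B shows that $\mathbb E\hat g=F'+O(\tau)$ and $\mathbb E\hat g^2=O(\tau^{-L})$. For small $\tau$, an average of $O(\tau^{-L})$ samples therefore finds the sign of a nonzero $F'$ with any fixed confidence.

## 7 Conclusion

We have determined how several standard optimizers respond to a cold GS gradient.

- Adam preserves the asymptotic unbiasedness of GS, up to a positive factor, when its memory is much longer than $\tau^{-L}$.
- With a much shorter memory, it follows DARN computed with signs, as do clipping and Lion. Continued motion of the parameters at low temperature is therefore no evidence of descent.
- No processing of the gradient sequence can in general reduce the required number of samples below the order $\tau^{-L}$.

These results concern networks of fixed size, and their constants depend on the widths. They do not say at which temperature a particular wide network enters the cold regime. The limits for Lion and for $\epsilon=0$ assume exact arithmetic. Growing widths and the limit inside the window $1-\beta_2\asymp\tau^L$ are not treated here.

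# Appendix

In Appendices A and B, $\theta$ lies in a compact set and $\tau$ is small. The positive constants $c,C$ may depend on this set, the network, $\beta_1$ and $\bar\beta$. Limits are proved along arbitrary sequences on which $\theta$ converges, which gives local uniformity.

## A Tails, Clipping and Lion

**Proof of Proposition 1.** It suffices to treat one value of $(W,b,f)$ and then average. We use the bounds

$$\tfrac14e^{-|u|}\le\sigma'(u)\le e^{-|u|}.$$

For both estimators, $\tilde x^l$ is a function of $y^l$ with values in the unit cube. The joint density of $y$ is therefore

$$\pi_\tau(y)=\prod_{l,i}\sigma'\big((W^l\tilde x^{l-1}+b^l)_i-y^l_i\big)\le C\prod_{l,i}e^{-|y^l_i|}.\tag{10}$$

Let $h_\gamma$ be the term of $\gamma$ in (1), and let $s_\gamma=\sum_l|y^l_{\gamma_l}|$. Then $|h_\gamma|\le Ce^{-s_\gamma/\tau}$. Thus $|h|>e^{-r}$ forces $s_\gamma\le\tau(r+C)$ for some $\gamma$. By (10),

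$$|h|\le C,\qquad \mathbb P(|h|>e^{-r})\le C\tau^L(1+r)^L\quad(r\ge0).\tag{11}$$

For large $r$, the event $|h|>e^{-r}$ is covered by the events $E_\gamma=\{s_\gamma\le2\tau r\}$. Two distinct paths contain at least $L+1$ units, so $\mathbb P(E_\gamma\cap E_{\gamma'})=O((\tau r)^{L+1})$. It follows that

$$\mathbb P(\pm h>e^{-r})=\sum_\gamma\mathbb P(\pm e^rh>1,\ E_\gamma)+O\big((\tau r)^{L+1}\big).$$

Fix $\gamma$. Substitute $y^l_{\gamma_l}=\tau ru_l$, with Jacobian $(\tau r)^L$ and domain $\|u\|_1\le2$. Denote the remaining coordinates of $y$ by $y'$. For almost every fixed $(u,y')$, the following hold.

- The sample $\tilde x$ tends to the binary configuration $x$ given by the signs of $u$ and $y'$.
- For $\gamma'\ne\gamma$, we have $e^r|h_{\gamma'}|\le Ce^{(\tau r-|y'_j|)/\tau}\to0$, where $j$ is a unit of $\gamma'$ outside $\gamma$.
- If $\|u\|_1<1$ and $w_\gamma\neq0$, then $e^rh_\gamma\to\operatorname{sign}(J_\gamma)\cdot\infty$. Otherwise $e^rh_\gamma\to0$.

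By (10) and dominated convergence, $(\tau r)^{-L}\,\mathbb P(\pm e^rh>1,E_\gamma)$ tends to

$$\int[\![\|u\|_1<1]\!]\,[\![\pm J_\gamma>0]\!]\prod_{\text{on }\gamma}\sigma'(a^l_i)\prod_{\text{off }\gamma}\sigma'(a^l_i-y^l_i)\,du\,dy',\qquad a^l=W^lx^{l-1}+b^l.$$

Split this integral according to $x$. The integral over $u$ gives $1/L!$, the volume of one orthant of the ball. Each unit off the path gives $\mathbb P(x^l_i\mid x^{l-1})$. Each unit on the path gives

$$\sigma'(a^l_i)=p^l_i(1-p^l_i)=\mathbb P(x^l_i\mid x^{l-1})\,|x^l_i-p^l_i|.$$

The limit is thus $\mathbb E\big[[\![\pm J_\gamma>0]\!]D_\gamma\big]/L!$. Summing over $\gamma$ proves the first claim. Taking $r=\log(\tau^{-L}/\delta)$ gives (5). ∎

Since $A>0$, the proposition also provides a constant $r_0$ such that

$$\mathbb P(|h|>e^{-r})\ge c(\tau r)^L\qquad\text{for } r_0\le r\le 1/(r_0\tau).\tag{12}$$

Call a measurable function $\psi:[0,\infty)\to[0,1]$ a *saturation* if $\psi(t)\le t$ and $1-\psi(t)\le2/t$. Examples are $[\![t>1]\!]$, $\min(1,t)$ and $1-e^{-t^2}$. Put

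$$\Psi_\pm(r)=\mathbb E\big[\psi(e^r|h|)\,[\![\pm h>0]\!]\big],\qquad\Psi=\Psi_++\Psi_-.$$

**Lemma A.1.** *We have $\mathbb E|h|\le C\tau^L$, and the following hold uniformly over saturations.*

*(a) $\Psi(r)\le C\tau^Le^r$ for $r\le0$, and $\Psi(r)\le C\tau^L(1+r)^L$ for $r\ge0$.*

*(b) If $r\to\infty$ and $\tau r\to0$, then $\Psi_\pm(r)=(A_\pm+o(1))(\tau r)^L/L!$.*

*(c) Let $\kappa>0$ be bounded, with $\kappa/\tau^L\to\infty$, and define $\rho$ by (7). Then $\rho\to\infty$ and $\tau\rho\to0$. If $r/\rho\to s>0$, then*

$$\sum_{j\ge0}\Psi_\pm(r-\kappa j)\to\frac{A_\pm}{A}s^{L+1},$$

*and the terms of the sum tend to zero uniformly.*

**Proof.** For $r\ge0$, (11) gives

$$\Psi(r)\le\mathbb E\min(1,e^r|h|)=\int_0^\infty e^{-u}\,\mathbb P(|h|>e^{-r-u})\,du\le C\tau^L(1+r)^L.$$

Taking $r=0$ and using $|h|\le C$, we get $\mathbb E|h|\le C\tau^L$. Together with $\psi(t)\le t$, this completes (a).

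For (b), put $d=\sqrt r$. The two defining inequalities of a saturation imply

$$(1-2e^{-d})\,\mathbb P(\pm h>e^{-r+d})\le\Psi_\pm(r)\le\mathbb P(\pm h>e^{-r-d})+e^{-d}\,\mathbb E\min(1,e^{r+d}|h|).$$

Now apply Proposition 1 and (a).

For (c), $\rho\to\infty$ by assumption, and $\tau\rho=O((\kappa\tau)^{1/(L+1)})\to0$. The terms tend to zero uniformly by (a). Given $\delta>0$, part (b) supplies a constant $r_\delta$ such that, eventually,

$$\big|\Psi_\pm(u)-A_\pm(\tau u)^L/L!\big|\le\delta(\tau u)^L\qquad(r_\delta\le u\le r).$$

By (a), the terms with $r-\kappa j<r_\delta$ sum to $O_\delta(\tau^L/\kappa)=o(1)$. The others form a Riemann sum. Up to $O(\delta)+o(1)$, it equals

$$\frac1\kappa\int_0^rA_\pm\frac{(\tau u)^L}{L!}\,du=\frac{A_\pm}{A}\Big(\frac r\rho\Big)^{L+1}.$$

Let $\delta\to0$. ∎

**Proof of Proposition 2.** For clipping, apply Lemma A.1(b) with $\psi(t)=\min(1,t)$ and $r=\log(\tau^{-L}/G)$.

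For Lion, take $\kappa=\log(1/\beta)$ in Lemma A.1(c). Write $h_k=\tau^L\hat g_k$, and put $Y_0=\omega h_0$ and $Y_k=\beta^kh_k$ for $k\geq1$. To each nonzero $Y_k$ assign the point $X_k=-\rho^{-1}\log|Y_k|$, marked by the sign of $Y_k$.

Apply the lemma with $\psi(t)=[\![t>1]\!]$. For each $s>0$, the expected number of points below $s$ with mark $\pm$ tends to $(A_\pm/A)s^{L+1}$, and the individual probabilities tend to zero uniformly. The factor $\omega$ affects one term, which also tends to zero by (11).

The Poisson limit theorem for null arrays [10] states that independent points with uniformly vanishing individual probabilities and convergent total intensity converge to a Poisson process with that intensity. Hence the two smallest points $X_{(1)},X_{(2)}$ converge jointly in law to two distinct finite points. The mark of the smallest is $\pm$ with limiting probability $A_\pm/A$.

It remains to show that this mark is the sign of $\sum_kY_k$. For fixed $s$, the variable $Q=\sum_k\min(1,e^{s\rho}|Y_k|)$ has bounded mean by Lemma A.1(c). On the event $X_{(2)}<s$, the sum of all $|Y_k|$ except the largest is at most $e^{-\rho X_{(2)}}Q$. Its ratio to the largest is then at most $e^{-\rho(X_{(2)}-X_{(1)})}Q$, which tends to zero in probability. Letting $s\to\infty$ gives $\Phi_{\rm lion}\to(A_+-A_-)/A$. ∎

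## B Adam

We first isolate the contribution of one gradient. Put

$$h_k=\tau^L\hat g_k,\qquad V_k=\sum_{j\ge0,\ j\ne k}\beta_2^{\,j-k}h_j^2,\qquad \epsilon_k=e^{\kappa k-r_\epsilon}.$$

The variable $V_k$ is independent of $h_k$, and it is positive almost surely by (12). By definition of $\Phi_{\rm adam}$,

$$\Phi_{\rm adam}=K\sum_{k\ge0}(1-q)q^k\,\mathbb E I_k,\qquad I_k=\frac{h_k}{\sqrt{h_k^2+V_k}+\epsilon_k}.\tag{13}$$

Our assumptions keep $q$ away from one and give $\kappa\asymp1-\beta_2$. Define

$$R_k=-\tfrac12\log V_k,\qquad R_k^\epsilon=\min(R_k,\ r_\epsilon-\kappa k),\qquad \bar R_k=\min\big(\max(R_k,0),\ 1/(r_0\tau)\big).$$

Then $e^{-R_k^\epsilon}=\max(\sqrt{V_k},\epsilon_k)$. We have $|I_k|\le e^{R_k^\epsilon}|h_k|$ and $1-|I_k|\le(\sqrt{V_k}+\epsilon_k)/|h_k|$. Thus, conditionally on $V_k$,

$$I_k=\operatorname{sign}(h_k)\,\psi\big(e^{R_k^\epsilon}|h_k|\big)\quad\text{for some saturation }\psi.\tag{14}$$

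Lemma A.1(a), combined with $|I_k|\le1$, gives

$$\mathbb E\big[|I_k|\,\big|\,V_k\big]\le C\tau^L\big(1+\min(\bar R_k,\max(r_\epsilon,0))\big)^L.\tag{15}$$

**Lemma B.1.** *Each moment of $\bar R_k/(1+\rho)$ is bounded uniformly in $k$, $\tau$ and $\beta_2$.*

**Proof.** Let $\max(2r_0,4\kappa)\le r\le1/(r_0\tau)$. If $R_k\ge r$, then $|h_{k+j}|\le e^{-r/2}$ for all integers $1\le j\le r/(2\kappa)$. There are at least $r/(4\kappa)$ such integers. By independence and (12),

$$\mathbb P(\bar R_k\ge r)\le\exp(-c\tau^Lr^{L+1}/\kappa)\le\exp\big(-c'(r/\rho)^{L+1}\big).$$

For larger $r$ the probability is zero. Since $\kappa$ is bounded, the claim follows. ∎

**Proof of Proposition 3.** We begin with the mean of GS. Run the binary and relaxed networks with the same noises. For logistic $z$ and real $a,\tilde a$,

$$\mathbb E\big|\sigma((\tilde a-z)/\tau)-[\![a\ge z]\!]\big|\le C\tau+|\tilde a-a|/4.$$

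Induction over the layers gives $\mathbb E\|\tilde x^L-x^L\|_1=O(\tau)$. In both networks, $\theta$ enters only through a shift of $z^1$. Differentiating its density gives

$$\mathbb E\hat g=\mathbb E[f(\tilde x^L)\zeta],\qquad F'=\mathbb E[f(x^L)\zeta],\qquad \zeta=\sum_iW^1_i\big(1-2\sigma(z^1_i)\big).$$

Since $\zeta$ is bounded and $f$ is Lipschitz, $\mathbb E\hat g=F'+O(\tau)$.

Next, $\mathbb Eh^2\le C\,\mathbb E|h|\le C\tau^L$, while (12) at $r=r_0$ gives $\mathbb Eh^2\ge c\tau^L$. Hence $\mathbb E\hat g^2\asymp\tau^{-L}$. Put

$$N=\frac{\mathbb Eh^2}{1-\beta_2}\ge c,\qquad U_k=\beta_2^kV_k,\qquad \chi(u)=\frac{\sqrt N+\epsilon_0}{\sqrt u+\epsilon_0}.$$

The left side of (6) equals

$$(1-\beta_1)\sum_{k\ge0}\beta_1^k\,\mathbb E\big[\hat g_k\,\chi(U_k+\beta_2^kh_k^2)\big].\tag{16}$$

The variable $U_k$ is a sum of independent terms in $[0,C]$. Its mean is $N-\beta_2^k\mathbb Eh^2$, which is $N+O(1)$ and at least $3N/4$. Its variance is $O(N)$. By the Chernoff bound, the event $H=\{U_k<N/2\}$ has probability at most $e^{-cN}$.

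On $[N/2,\infty)$ we have $|\chi'|\le C/N$ and $|\chi''|\le C/N^2$. Taylor expansion at $N$, where $\chi(N)=1$, gives $\mathbb E[\chi(U_k);H^c]=1+O(1/N)$. On $H^c$, adding $\beta_2^kh_k^2$ to the argument changes $\chi$ by $O(1/N)$. Since $U_k$ is independent of $\hat g_k$ and $\mathbb E|\hat g|\le C$, the event $H^c$ contributes $\mathbb E\hat g+O(1/N)$ to the $k$th expectation in (16).

For the event $H$, observe that

$$\hat g_k\,\chi(U_k+\beta_2^kh_k^2)=\tau^{-L}\beta_2^{-k/2}(\sqrt N+\epsilon_0)\,I_k,\qquad \frac{\epsilon_0}{\sqrt N}=\frac{\epsilon\tau^L}{\sqrt{\mathbb Eh^2}}=O(1).$$

Here $\rho=O(1)$. By (15), Lemma B.1 and the Cauchy–Schwarz inequality, the contribution of $H$ is at most

$$C\beta_2^{-k/2}\sqrt N\,e^{-cN/2}=O(\beta_2^{-k/2}/N).$$

Since $\sum_kq^k$ is bounded, (16) equals $\mathbb E\hat g+O(1/N)$. This proves (6). ∎

**Proof of Proposition 4.** The assumptions imply $\rho\to\infty$, $\tau\rho\to0$ and $r_\epsilon\to\infty$. Fix $k$, and let $\mathcal E$ be an independent standard exponential variable. With $\psi(t)=1-e^{-t^2}$ and $s>0$, Lemma A.1(c) gives

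$$\mathbb P\big(R_k+\tfrac12\log\mathcal E>s\rho\big)=\mathbb E\exp(-e^{2s\rho}V_k)=\prod_{j\ne k}\big(1-\Psi(s\rho+\kappa k-\kappa j)\big)\to e^{-s^{L+1}}.$$

Thus $R_k/\rho$ converges in law to $Z$.

Put $\rho_*=\min(\rho,r_\epsilon)$. It suffices to prove (8) along subsequences on which $r_\epsilon/\rho$ converges in $[0,\infty]$. Along such a subsequence, $R_k^\epsilon/\rho_*$ and $\min(\rho Z,r_\epsilon)/\rho_*$ converge in law to the same positive, finite variable $Y$, whose law does not depend on $k$.

In particular, $R_k^\epsilon\to\infty$ and $\tau R_k^\epsilon\to0$ in probability. By (14) and the uniformity in Lemma A.1(b),

$$\frac{\mathbb E[I_k\mid V_k]}{(\tau\rho_*)^L}\to\frac{S\,Y^L}{L!}\quad\text{in law}.$$

By (15), the left side is bounded in absolute value by $C(1+\bar R_k/\rho)^L$. Lemma B.1 makes it uniformly integrable, with a mean bounded uniformly in $k$. Hence $\mathbb EI_k/(\tau\rho_*)^L\to S\,\mathbb EY^L/L!$.

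The weights $(1-q)q^k$ in (13) sum to one and have uniformly geometric tails. Therefore

$$\frac{\Phi_{\rm adam}}{K(\tau\rho_*)^L}\to\frac{S\,\mathbb EY^L}{L!}.$$

Also $\rho_*^{-L}\,\mathbb E\min(\rho Z,r_\epsilon)^L\to\mathbb EY^L>0$, by domination with $(1+Z)^L$. This proves (8).

For fixed $\beta_2$ and $\epsilon>0$, we have $r_\epsilon\sim L\log(1/\tau)=o(\rho)$, which gives the first special case. For $\epsilon=0$, substituting $\mathbb EZ^L=\Gamma(1+L/(L+1))$ gives (9). ∎

**Proof of Proposition 5.** Put $r=L\log(1/\tau)$, so that $\hat g=e^rh$. Call a gradient a *spike* if $|\hat g|>e^{\sqrt r}$. Proposition 1 and Lemma A.1(b) give, locally uniformly in $\theta$,

$$\mathbb P(\text{spike of sign }\pm)=\lambda_\tau\big(A_\pm(\theta)+o(1)\big),\qquad \mathbb E\big[\min(1,|\hat g|);\ \text{no spike}\big]=o(\lambda_\tau).\tag{17}$$

The displacement $\theta_t-\theta_0$ is the sum over $j\le t$ of

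$$-\alpha\sum_{k=0}^{t-j}\frac{(1-\beta_1)\beta_1^k\,\hat g_j}{\sqrt{v_{j+k}}+\epsilon}.\tag{18}$$

Since $v_{j+k}\ge(1-\beta_2)\beta_2^k\hat g_j^2$, the $k$th summand is at most $K(1-q)q^k$ in absolute value. The whole of (18) is at most $\alpha\min(K,|\hat g_j|/\epsilon)$ in absolute value.

Fix $T>0$ and an integer $M$. Let $Q_t$ be the sum of $\min(1,|\hat g_j|)$ over the non-spikes with $j\le t$. Stop at step $\lceil T/\lambda_\tau\rceil$, at the $(M+1)$st spike, or when $Q_t\ge1$, whichever comes first. Before stopping, $\theta_t$ stays within $\alpha(KM+1/\epsilon)$ of $\theta_0$, so (17) applies conditionally at every step. This has two consequences.

- The value of $Q$ at the stopping time has mean $o(1)$. With probability tending to one, the non-spikes thus have total absolute value $o(1)$.
- The probability that two spikes occur within $r^2$ steps of each other is $O(Mr^2\lambda_\tau)=o(1)$.

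We work outside these exceptional events. We have $|\hat g|\le Ce^r$ and $\beta_2^{r^2}e^{2r}\to0$. For a spike at time $j$ and $0\le k\le r^2$, it follows that

$$v_{j+k}=(1-\beta_2)\beta_2^k\hat g_j^2+o(1).$$

Because $|\hat g_j|>e^{\sqrt r}$, each fixed summand in (18) equals $K(1-q)q^k\operatorname{sign}\hat g_j+o(1)$. By the geometric bound, (18) equals $-\alpha K\operatorname{sign}\hat g_j+o(1)$ for all $t\ge j+r^2$. Outside windows of total length $O(Mr^2)=o(1/\lambda_\tau)$, we obtain

$$\theta_t=\theta_0-\alpha K\sum_{\text{spikes }j\le t}\operatorname{sign}\hat g_j+o(1).$$

Suppose that the spikes so far lead to the lattice point $\vartheta$. After the current window and until the next spike, (17) gives conditional spike probabilities $\lambda_\tau(A_\pm(\vartheta)+o(1))$. The waiting time multiplied by $\lambda_\tau$ therefore tends to an exponential variable of rate $A(\vartheta)$. In the limit, the sign is independent of this time and has probabilities $A_\pm(\vartheta)/A(\vartheta)$.

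By induction, the rescaled times and the signs of the spikes up to the stopping time converge jointly to those of the stated chain. Its rates are bounded by the number of paths, and it almost surely makes no jump at a given time. Letting $M\to\infty$ completes the proof. ∎

## C Arbitrary Optimizers

**Proof of Proposition 6.** We use Le Cam's two-point method. Since $\mathbb E(-3)^B=(-1)^L$ and $\mathbb Ex^L$ is strictly increasing in $\theta$, the two objectives are strictly monotone in opposite directions. Their estimators are $\hat g$ and $-\hat g$, where

$$\hat g=(-3)^B\tau^{-L}\exp\Big(-\sum_l\phi(y^l/\tau)\Big),\qquad \phi(u)=-\log\sigma'(u)=\log(2+2\cosh u).$$

Let $\nu$ be the law of $\sum_l\phi(y^l/\tau)$. For a signed measure $\mu$, let $\Delta\mu$ be $\mu$ minus its translate by $-\log3$, and let $\|\mu\|$ be its total absolute mass.

Consider the law of $-\log(\tau^L|\hat g|)$ restricted to $\hat g>0$, minus the same law restricted to $\hat g<0$. By the binomial formula, this difference is $2^{-L}\Delta^L\nu$. Hence

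$$d_{\rm TV}(\hat g,-\hat g)=2^{-L}\|\Delta^L\nu\|.\tag{19}$$

*Intervals.* For a bounded interval $I$, let $\nu_I$ be the image of Lebesgue measure on $I$ under $y\mapsto\phi(y/\tau)$. On $[0,\infty)$ the function $\phi$ is convex and increasing, with $\phi(0)=\log4$ and $\phi(3)>\log12$. Its inverse is therefore concave.

If $I\subset[0,\infty)$, the density of $\nu_I$ vanishes to the left of some point $s$ and is nonincreasing to the right of it. Consequently,

$$\|\Delta\nu_I\|=2\nu_I([s,s+\log3])\le2\tau\phi^{-1}(\log12)\le6\tau.$$

Splitting a general interval at zero gives $\|\Delta\nu_I\|\le12\tau$.

*Boxes.* Under $y\mapsto\sum_l\phi(y^l/\tau)$, Lebesgue measure on $I_1\times\dots\times I_L$ has image $\nu_{I_1}*\dots*\nu_{I_L}$. Applying one difference to each factor gives

$$\|\Delta^L(\nu_{I_1}*\dots*\nu_{I_L})\|\le(12\tau)^L.\tag{20}$$

*The joint density.* The density of $y$ is $\sigma'(\theta-y^1)\prod_{l\ge2}\sigma'(\tilde x^{l-1}-y^l)$. For $l\geq2$, write

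$$\sigma'(\tilde x^{l-1}-y^l)=\sigma'(-y^l)+\int_0^1[\![\tilde x^{l-1}>t]\!]\,\sigma''(t-y^l)\,dt.$$

The indicator restricts $y^{l-1}$ to a half-line. The function $\sigma'$ is unimodal with maximum $1/4$. Through its level sets, it is a mixture of indicators of bounded intervals with total weight $1/4$. The positive and negative parts of $\sigma''$ are unimodal with maxima $\sqrt3/18<1/8$. Thus $\sigma''$ is a signed mixture of such indicators with total absolute weight at most $1/4$.

Multiplying these representations expresses the density of $y$ as a signed mixture of indicators of boxes, with total absolute weight at most $2^{-L}$. By (20), $\|\Delta^L\nu\|\le(6\tau)^L$. Then (19) gives the bound $(3\tau)^L$, uniformly in $\theta$.

Finally, couple the runs of a method on the two problems, using the same internal randomness. While their observations agree, they query the same point. The next observations can then be coupled to differ with probability at most $(3\tau_t)^L$. The final answers therefore agree with probability at least $1-\sum_t(3\tau_t)^L$. A common answer is correct for at most one problem, so the two success probabilities sum to at most $1+\sum_t(3\tau_t)^L$. ∎
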